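# Approximate Cross-Validation in High Dimensions with Guarantees for Every Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation (LOOCV) of an $\ell_1$-regularized model can be approximated from a single fit, by a Newton step or an infinitesimal jackknife on the selected support. Known high-dimensional guarantees for these approximations require randomly drawn, well-conditioned covariates. This restriction has been attributed to a conflict between sparsity and stability. We show that the conflict binds every deterministic learner, but that slightly randomizing the penalty weights removes it. The randomized fit is sparse and stable with no model for the data and no incoherence, eigenvalue or signal-strength condition. On every dataset of size $N$ with bounded covariates and fitted values, both approximations have error negligible next to the natural size of the LOOCV correction. At the usual penalty level, this holds for $\ell_1$ norms up to $\sqrt N$, apart from logarithms. For bounded $\ell_1$ norm, randomization of size $N^{-2/3}$ is necessary and sufficient, again apart from logarithms.

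## 1 Introduction

Cross-validation (CV) is trusted because it asks so little of the data. Its leave-one-out form needs $N$ refits, so several authors have proposed approximating it from one fit (Obuchi and Kabashima, 2016; Giordano et al., 2019; Rahnama Rad and Maleki, 2020). When the dimension $D$ is large, Stephenson and Broderick (2020) recommend fitting with an $\ell_1$ penalty and approximating on the selected support.

The guarantees for this shortcut ask a great deal of the data. Stephenson and Broderick (2020) prove that all folds share one support, assuming independent sub-Gaussian covariates, a true sparse model, incoherence and a beta-min condition. Later work dispenses with support recovery but keeps a random design. Auddy et al. (2023) treat the elastic net and Bellec (2025, 2026) treats general strongly convex penalties, both with Gaussian covariates. Lin et al. (2026) treat blockwise penalties under a data model. Deterministic bounds exist (Wilson et al., 2020), but they assume curvature, and their constants can grow with $D$. These results leave out, for instance, a genetic study with thousands of nearly duplicated covariates.

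Stephenson and Broderick (2020) doubt that worst-case guarantees are possible, citing the no-free-lunch theorem of Xu et al. (2012): a learner that discards redundant features cannot be uniformly stable. There are three natural responses. (#1) One could bag the learner, which gives stability on every dataset (Soloff et al., 2024) but gives up sparsity. (#2) One could look for a better deterministic sparse learner. (#3) One could keep the $\ell_1$ fit and perturb its penalty weights once, at random, before seeing the data. We call this *jittering*.

We show that #2 fails and #3 succeeds. Every useful deterministic learner with $s$ nonzero coefficients has instability at least $1/(32s)$, however large $N$ is (Theorem 1). The jittered fit is sparse and well conditioned on every dataset (Theorem 2). Our main result is that its LOOCV is accurately approximated on the support, even when the support changes in most folds (Theorem 3). For bounded $\ell_1$ norm and the usual penalty level, the error is $N^{-2/3}$ times logarithms. The jittered fit is also uniformly stable (Theorem 4), and the amount of jitter that we require is nearly the least possible (Theorem 5).

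**Earlier ideas.** Random penalty weights are due to Meinshausen and Bühlmann (2010), who use them for variable selection. Kelner and Spielman (2006) perturb constraints to bound the number of simplex pivots. Our density formula for the fit is of the kind used in objective perturbation (Chaudhuri et al., 2011) and selective inference (Tian Harris et al., 2016). Randomized learners that are sparse and stable in distribution are known from differential privacy (Talwar et al., 2015). Approximate CV needs more, because it must track an exact minimizer across folds under a single draw of the randomness.

**Scope.** Our guarantees concern the LOOCV of the jittered fit. Proposition 1 shows that they are false for equal weights. They concern supports that are small relative to $N$, and so complement the Gaussian theory for supports proportional to $N$.

## 2 Overview of Approximations

Fix a dataset with covariates $x_1,\dots,x_N\in\mathbb R^D$, where $N\ge2$. Let $X_j\in\mathbb R^N$ be the $j$th column of the design. Write $f_n(z)$ for the loss of predicting $z$ at point $n$, and let $F(\theta)=\frac1N\sum_n f_n(x_n^T\theta)$.

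**Assumption 1.** Each $x_n$ lies in $[-1,1]^D$. Each $f_n$ is nonnegative and $C^3$, with $0<f_n''\le1$.

Least squares and logistic regression both qualify. Given penalty weights $\lambda_j>0$, the fit is
$$\hat\theta=\arg\min_\theta\; F(\theta)+\sum_{j=1}^D\lambda_j|\theta_j|. \tag{1}$$
The leave-one-out fit $\hat\theta_{\setminus n}$ drops the $n$th loss. It keeps the factor $1/N$ and the same weights.

**Two approximations.** Let $\hat S=\operatorname{supp}\hat\theta$, $\hat H=\nabla^2F(\hat\theta)_{\hat S\hat S}$, $z_n=x_n^T\hat\theta$ and $h_n=x_{n\hat S}^T\hat H^{-1}x_{n\hat S}/N$. The infinitesimal jackknife and the Newton step on $\hat S$ approximate the held-out prediction $x_n^T\hat\theta_{\setminus n}$ by
$$z_n^{\rm IJ}=z_n+f_n'(z_n)h_n,\qquad z_n^{\rm NS}=z_n+\frac{f_n'(z_n)h_n}{1-f_n''(z_n)h_n}. \tag{2}$$
All $N$ values cost $O(N|\hat S|^2)$ operations. For either choice $\tilde z_n$, define
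$$\mathrm{Err}=\frac1N\sum_{n=1}^N\min\{1,\,|\tilde z_n-x_n^T\hat\theta_{\setminus n}|\},$$
where a fold counts as $1$ if $\tilde z_n$ is undefined. For any 1-Lipschitz test loss with values in $[0,1]$, approximate and exact LOOCV differ by at most $\mathrm{Err}$.

Since $\sum_nf_n''(z_n)h_n=|\hat S|$, the corrections in (2) have natural size $|\hat S|/N$. A useful guarantee must make $\mathrm{Err}$ much smaller than this.

## 3 Problems on worst-case data

With equal weights, a small support does not protect the approximations.

**Proposition 1.** Let $N\ge4$, and let all weights equal $\lambda\le1/4$. There is a least-squares dataset satisfying Assumption 1, with $D=N+1$, on which $|\hat S|=1$, $\|\hat\theta\|_1\le2$ and $\mathrm{Err}=1$ for both approximations.

The cause is instability, and no other deterministic sparse learner escapes it. We measure instability by $\|\hat\theta-\hat\theta_{\setminus n}\|_1$, which is the largest change in prediction over test points in $[-1,1]^D$.

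**Theorem 1.** Let $D\ge2s$. Consider a deterministic learner that always returns at most $s$ nonzero coefficients. Suppose its mean fitted value is at least $1/2$ whenever all responses equal $1$ and some covariate is identically $1$. Then for every $N$ there are a dataset with covariates in $\{0,1\}^D$ and a point $n$ such that
$$\|\hat\theta-\hat\theta_{\setminus n}\|_1\ge\frac1{32s}.$$

Xu et al. (2012) assume that the learner never keeps two identical features. Theorem 1 assumes only that it is sparse. The proof uses a fixed point, in the spirit of the replicability lower bounds of Chase et al. (2023). Both results of this section are proved in Appendix A.

### 3.1 Jittering the penalty

**Definition 1.** Let $L=10\log(ND)$, $0<\lambda\le1$ and $0<b\le\lambda/(2L)$. The *jittered* weights are
$$\lambda_j=\lambda+b\log(1+e^LE_j),$$
where $E_1,\dots,E_D$ are independent standard exponential variables.

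Each weight fluctuates on the scale $b$. With high probability, all of them lie in $[\lambda,\lambda+2bL]\subseteq[\lambda,2\lambda]$. Standard solvers accept such weights, and the formulas (2) do not change. From here on the dataset is fixed, and all probabilities refer to the jitter.

## 4 Approximation quality on every dataset

Let $\theta^\circ$ be an ordinary $\ell_1$ fit, with all weights equal to $\lambda-bL$. Our bounds involve the computable quantity
$$B=\max\{1,\|\theta^\circ\|_1\}.$$
We first show that jitter supplies the sparsity and curvature that are usually assumed.

**Theorem 2.** Take Assumption 1. There are an absolute constant $C$ and an event $\Omega$ with $\Pr[\Omega]\ge1-N^{-7}$ on which $\|\hat\theta\|_1\le4B$,
$$|\hat S|\le\bar s:=CL^2B/b,$$
and $F(\hat\theta)+\lambda\|\hat\theta\|_1\le F(\theta)+(\lambda+2bL)\|\theta\|_1$ for all $\theta$. Moreover,
$$\mathbb E[\mathbf 1_\Omega\operatorname{tr}\hat H^{-1}]\le8B/b.$$

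So the jittered fit obeys the basic inequality of the ordinary fit, with the penalty on the comparator at most doubled. The sparsity bound has no analogue for equal weights. If the first covariate is deleted from the dataset of Proposition 1, the ordinary fit has $\ell_1$ norm at most $2$ and, by symmetry, $N$ nonzero entries.

For our main result, fix $R>0$ and let $\mathcal A$ be the observable event $\{\max_n|z_n|\le R\}$. We need bounds on the loss over the corresponding range.

**Assumption 2.** On $[-R-1,R+1]$, each loss satisfies $|f_n'|\le M$, $|f_n'''|\le M$ and $f_n''\ge1/M$.

For logistic regression we may take $M=4e^{R+1}$. For least squares we may take $M=R+1+\max_n|y_n|$. If $R\ge4B$, then $\mathcal A$ contains $\Omega$.

Let $s\ge1$ be any number with $\Pr[|\hat S|>s]\le N^{-3}$. The choice $s=\bar s$ is always allowed.

**Theorem 3 (Main result).** Take Assumptions 1 and 2. There are constants $C_0$ and $C$, depending only on $M$, such that if
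$$b\ge C_0L\,B^{1/3}N^{-2/3}, \tag{3}$$
then both approximations satisfy
$$\mathbb E[\mathbf 1_{\mathcal A}\,\mathrm{Err}]\le C\,\frac sN\left(\frac B{\sqrt N}\right)^{1/3}\left(1+\frac1{b\sqrt N}\right). \tag{4}$$
In addition,
$$\frac1N\sum_{n=1}^N\Pr\big[\mathcal A,\ \operatorname{sign}\hat\theta_{\setminus n}\ne\operatorname{sign}\hat\theta\big]\le\frac{Cs}{Nb}. \tag{5}$$

Consider the usual penalty level $\lambda=2\sqrt{L/N}$, with $b=\lambda/(2L)$.

- Condition (3) becomes $B\le c\sqrt N/L^{9/2}$. Up to logarithms, this is the full range in which the Lasso is known to predict consistently without conditions on the design (Chatterjee, 2013).
- The error in (4) is smaller than $s/N$ by a factor of order $\sqrt L\,(B/\sqrt N)^{1/3}$. Here $s$ can be as large as $N$ divided by logarithms.
- Taking $s=\bar s$ gives the bound $CL^3(B/\sqrt N)^{4/3}$. For bounded $B$ and polynomial $D$, this is below the $N^{-1/2}$ sampling error of an average of $N$ test losses.
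- By (5), almost every fold keeps the signed support when $s=o(\sqrt{N/L})$. For least squares, the Newton step is exact on those folds.

The proof is in Appendix B and has three steps. First, deleting a point amounts to adding a small linear tilt to the objective, and the error is controlled by how much $h_n$ varies along the tilt. Second, a crossing formula bounds the rate at which coordinates enter and leave. Each such event changes $\sum_nh_n$ by at most a constant, whatever the design. Third, different folds follow different paths, so we cannot yet sum over $n$. We show that the law of the fit at each point of each path is dominated by the law of $\hat\theta$, up to a constant factor and a negligible remainder. The sum over folds can then be taken at a single fit.

### 4.1 Stability of every fold

With more jitter, the guarantees hold fold by fold and need no lower bound on curvature.

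**Theorem 4.** Take Assumption 1. Suppose $|f_n'|\le M$ on $[-4B,4B]$ for all $n$, where $M\le Nb$. Then, with $C$ an absolute constant:

(a) $\displaystyle\Pr\big[\operatorname{supp}\hat\theta_{\setminus n}\ne\hat S\text{ for some }n\big]\le\frac{Cs}{b}\sqrt{\frac{MB}N}+N^{-7}.$

(b) For every $n$, $\displaystyle\ \mathbb E\big[\mathbf 1_\Omega\|\hat\theta-\hat\theta_{\setminus n}\|_1\big]\le\frac{CML^2B^2}{Nb^2}.$

Part (a) gives a support shared by all folds, which Stephenson and Broderick (2020) obtain from support recovery. Here no true support need exist.

To compare (b) with Theorem 1, take logistic regression with $b=\lambda/(2L)$. Comparing with $\theta=0$ shows that $B$ and the $\ell_1$ norms of all fits are at most $2/\lambda$. So, uniformly over all datasets, the fit has at most $CL^3/\lambda^2$ nonzero entries on $\Omega$, and its expected instability is at most $CL^4/(N\lambda^4)$. For fixed $\lambda$, the product of these bounds is $O(L^7/N)$. For a deterministic learner as in Theorem 1, the product is at least $1/32$.

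### 4.2 How much jitter is needed

For bounded $B$, condition (3) cannot be weakened by more than a power of $L$.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $N=D$ be a sufficiently large power of $4$, let $N^{-1}\le b\le c(N^2L)^{-1/3}$, and let $\lambda=2bL$. There are a number $s\ge1$ and a least-squares dataset satisfying Assumption 1, with $|y_n|\le2$, $B=1$ and $|\hat S|\le s$ surely, such that for $R=1$ both approximations have
$$\mathbb E[\mathbf 1_{\mathcal A}\,\mathrm{Err}]\ge c\,s/N.$$

## 5 Conclusions and future work

We have shown that approximate CV on a selected support can be justified with no model for the data. A small amount of randomness in the penalty does the work that was previously asked of the design. Some randomness is unavoidable if a sparse learner is to be highly stable.

Three questions remain. First, Theorem 5 identifies the threshold for $b$, but we do not know whether the rate in (4) is optimal above it. Second, our constants and logarithms are not optimized, and the best choice of $b$ in practice calls for experiments. Third, (4) extends to a finite grid of penalties by summing, while tuning over a continuum would need a uniform version.

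## Appendix A: Proofs from Section 3

### A.1 Proof of Proposition 1

Let $f_n(z)=(z-1)^2/2$. Set $x_{n0}=1-1/N$, and $x_{nj}=1-2\cdot\mathbf 1\{n=j\}$ for $1\le j\le N$. Put $r=\lambda N/(N-1)\le1/3$.

Consider the multiple of $e_0$ whose fitted values all equal $1-r$. There $-\partial_0F=\lambda$, and $|\partial_jF|=r(N-2)/N<\lambda$ for $j\ge1$. So this vector is the unique fit, and $h_n=1/N$. Both approximations are therefore at least $1-r-r/(N-1)>1/3$.

Without point $n$, covariate $n$ is identically $1$. The same check shows that $\hat\theta_{\setminus n}=(1-r)e_n$. Its prediction at $x_n$ is $-(1-r)\le-2/3$. ∎

### A.2 Proof of Theorem 1

For $k\in\{0,\dots,N\}^{2s}$, take all responses equal to $1$, let $x_{nj}=\mathbf 1\{n\le k_j\}$ for $j\le2s$, and set the other covariates to zero. Let $a(k)\in\mathbb R^{2s}$ hold the absolute values of the first $2s$ coefficients returned.

Changing one $k_j$ by one replaces a single data point. Let $\beta>0$ bound the resulting $\ell_1$ change in $a$, over all $k$ and $j$. It suffices to show that $\beta\ge1/(16s)$, because the two datasets coincide once that point is deleted.

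Extend $a$ multilinearly to $[0,N]^{2s}$. By Brouwer's theorem, the map
$$v_j\mapsto\min\{N,\,(v_j+3\beta-a_j(v))_+\}$$
has a fixed point $v$. At this point, $a_j(v)<3\beta$ implies $v_j=N$, and $v_j>0$ implies $a_j(v)\le3\beta$.

Let $k=\lceil v\rceil$, so that $\|a(v)-a(k)\|_1\le2s\beta$. At least $s$ entries of $a(k)$ vanish, so some $a_j(v)\le2\beta$. Then $k_j=N$, and covariate $j$ is identically $1$. The hypothesis on the mean fitted value gives
$$\tfrac12\le\sum_{j:\,v_j>0}a_j(k)\le2s\cdot3\beta+2s\beta=8s\beta.\qquad∎$$

## Appendix B: Proofs from Section 4

Write $g=-\nabla F$ and $\lambda_+=\lambda+2bL$. Define
$$\omega(u)=e^{(u-\lambda)/b-L},\qquad\Lambda(u)=(\omega(u)-e^{-L})_+.$$
Then $\Pr[\lambda_j>u]=e^{-\Lambda(u)}$. On $u>\lambda$, the density of $\lambda_j$ is $\pi(u)=b^{-1}\omega(u)e^{-\Lambda(u)}$, and $\pi'\le\pi/b$.

Set $W_j(\theta)=\omega(g_j(\theta))+\omega(-g_j(\theta))$ and $W=\sum_jW_j$. For any vector in the role of $g$,
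$$0\le W-\sum_j\Lambda(|g_j|)\le2De^{-L}\le1. \tag{6}$$

Suppose $\theta$ has support $S$ and the columns in $S$ are linearly independent. We write $H=\nabla^2F(\theta)$, $A=(H_{SS})^{-1}$, and
$$h_{mn}=x_{mS}^TAx_{nS}/N,\qquad h_n=h_{nn},\qquad\tilde x_{nj}=x_{nj}-H_{jS}Ax_{nS}.$$
All of these are functions of $\theta$.

### B.1 Tilted fits

For $|t|\le Nb$, let $\theta_n(t)$ minimize the objective in (1) minus $t\,x_n^T\theta/N$. A minimizer exists because $b<\lambda$, and $\theta_n(0)=\hat\theta$. Put $g^t=g+tx_n/N$. The optimality conditions are $|g_j^t|\le\lambda_j$ for all $j$, with $g_j^t=\lambda_j\operatorname{sign}\theta_j$ on the support. Comparing with the leave-one-out conditions gives
$$t=f_n'(x_n^T\theta_n(t))\quad\Longrightarrow\quad\theta_n(t)\text{ is a leave-one-out fit.} \tag{7}$$

Let $c_j(t)$ be the value of $|g_j^t|$ at the minimizer constrained to have $\theta_j=0$. It does not depend on $\lambda_j$. Call $t$ a *knot with index $j$* if $c_j(t)=\lambda_j$.

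**Lemma 1.** For any weights $\lambda_j\ge\lambda$, the fitted values of $\theta_n(t)$ are unique and Lipschitz in $t$. Almost surely, the following also hold.

1. All tilted and leave-one-out fits are unique and have linearly independent active columns. The path $\theta_n(t)$ is continuous.
2. Coordinate $j$ is active exactly when $\lambda_j<c_j(t)$, and $|g_j^t(\theta_n(t))|=\min\{\lambda_j,c_j(t)\}$.
3. There are finitely many knots, each with a single index. Any fixed $t$ is almost surely not a knot.
4. Between knots the signed support is constant, and
$$\frac{d\theta_S}{dt}=\frac{Ax_{nS}}N,\qquad\frac{d\,x_m^T\theta}{dt}=h_{mn},\qquad\frac{dg_j^t}{dt}=\frac{\tilde x_{nj}}N.$$

*Proof.* All minimizers lie in a bounded set, on which $f_m''\ge\mu$ for some $\mu>0$. Monotonicity of the subdifferential of the penalty gives $\mu\|\Delta z\|_2^2\le|\Delta t|\,|\Delta z_n|$ for the vector $z$ of fitted values. This proves the first claim. It applies equally when some coordinates are frozen at zero, so $c_j$ is Lipschitz.

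The vector $g^t$ lies in the row space of the design. If the columns with $|g_j^t|=\lambda_j$ were dependent, the weights would therefore satisfy one of finitely many fixed nontrivial linear equations. This has probability zero. Uniqueness follows, as in Tibshirani (2013), and continuity follows from uniqueness. The same argument covers leave-one-out and frozen problems. Item 2 is then a restatement of the optimality conditions.

Almost every level set of a Lipschitz function on a compact interval is finite. At a knot with two indices $j$ and $k$, the pair $(\lambda_j,\lambda_k)$ lies on the Lipschitz curve traced by $(|g_j^t|,|g_k^t|)$ with both coordinates frozen. That curve has zero area. Also $\Pr[\lambda_j=c_j(t)]=0$ for fixed $t$. This proves item 3.

Away from knots, all inactive constraints are strict. Item 4 follows from the implicit function theorem. ∎

### B.2 Sparsity and conditioning

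**Lemma 2.** If all weights lie in $[\lambda,\lambda_+]$, every tilted fit has $\ell_1$ norm at most $4B$. There is an event $\Omega$ with $\Pr[\Omega]\ge1-N^{-7}$ on which all weights lie in $[\lambda+b,\lambda_+]$ and every tilted fit has $W\le\bar s$ and $|S|\le\bar s$.

*Proof.* Let $\theta$ be a tilted fit and put $\lambda^\circ=\lambda-bL$. Optimality of $\theta$, and then of $\theta^\circ$, gives
$$F(\theta)+(\lambda-b)\|\theta\|_1\le F(\theta^\circ)+(\lambda_++b)\|\theta^\circ\|_1\le F(\theta)+\lambda^\circ\|\theta\|_1+(3L+1)bB.$$
Since $L\ge5$, we get $\|\theta\|_1\le4B$.

Give $\mathbb R^N$ the inner product $\langle u,v\rangle_N=u^Tv/N$, and let $r_m=f_m'(x_m^T\theta)-f_m'(x_m^T\theta^\circ)$. Using $f_m''\le1$ and the two sets of optimality conditions,
$$\|r\|_N^2\le(g(\theta^\circ)-g(\theta))^T(\theta-\theta^\circ)\le(\lambda^\circ-\lambda+b)\|\theta\|_1+(\lambda_++b-\lambda^\circ)B\le4LbB.$$

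We now cover the possible gradients by a perceptron argument (compare Zhang, 2002). While some column has $|\langle X_j,r\rangle_N|>b$, subtract $\pm bX_j$ from $r$, with the sign of that inner product. Each step lowers $\|r\|_N^2$ by at least $b^2$, so there are at most $4LB/b$ steps. Hence $g(\theta)$ is within $b$ in sup norm of a member of a deterministic set $\Gamma$, with
$$\log|\Gamma|\le(4LB/b)\log(2D+1)\le L^2B/b.$$

Let $\kappa=L^2B/b+L$ and $w(\gamma)=\sum_j\omega(|\gamma_j|)$. If $\gamma\in\Gamma$ approximates the gradient of a tilted fit, then $\lambda_j\ge|\gamma_j|-2b$ for all $j$. For fixed $\gamma$, this has probability at most $\exp(1-e^{-2}w(\gamma))$. So, outside probability $e^{1-L}$, every approximating $\gamma$ has $w(\gamma)\le e^2\kappa$. This gives $W(\theta)\le2e^3\kappa$.

For such $\gamma$, the support lies in $\{j:\lambda_j\le|\gamma_j|+2b\}$. The size of this set is a sum of independent indicators with mean at most $e^4\kappa$. By Chernoff's bound, it exceeds $(2e^4+1)\kappa$ with probability at most $e^{-\kappa}$. A union bound over $\Gamma$ costs $e^{-L}$.

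Finally, each weight falls outside $[\lambda+b,\lambda_+]$ with probability at most $e^{1-L}$. The total failure probability is at most $7De^{-L}\le N^{-7}$. ∎

**Lemma 3.** For fixed $n$ and $|t|\le Nb$, we have $\mathbb E[\mathbf 1_\Omega\operatorname{tr}A(\theta_n(t))]\le8B/b$. Also $\mathbb EW(\hat\theta)\le\mathbb E|\hat S|+1$.

*Proof.* Fix the weights other than $\lambda_j$ in $[\lambda,\lambda_+]$. Let $a(u)$ be the absolute value of the $j$th coefficient when $\lambda_j=u$. Comparing objectives at two values of $u$ shows that $a$ is nonincreasing. By the implicit function theorem, $-a'(u)=A_{jj}\mathbf 1\{j\in S\}$ for almost every choice of the weights. Since $-a'\,du\le-da$ as measures, integration by parts gives
$$\int_\lambda^{\lambda_+}(-a')\pi\,du\le\frac{4Be^{-L}}b+\frac1b\int_\lambda^{\lambda_+}a\pi\,du.$$
Integrate over the other weights, sum over $j$, and use $\|\theta\|_1\le4B$. This proves the first claim.

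For the second, note that $\Lambda(\lambda_j)$ is standard exponential. Conditionally on the other weights, Lemma 1 gives
$$\mathbb E\,\Lambda(|g_j(\hat\theta)|)=1-e^{-\Lambda(c_j(0))}=\Pr[j\in\hat S].$$
Sum over $j$ and apply (6). This identity is a continuous form of the sampling lemma of Gärtner and Welzl (2001). ∎

Theorem 2 follows from Lemmas 2 and 3 at $t=0$ and from the optimality of $\hat\theta$.

### B.3 Comparing tilted and untilted fits

In B.3–B.5 we take the hypotheses of Theorem 3, and $C$ depends only on $M$. Put $T=M(L+1)$. For $C_0$ large, (3) implies
$$T\le Nb/4,\qquad 2\bar sT/(Nb)^2\le1/M. \tag{8}$$

Let $\mathcal G$ be the deterministic set of all $\theta$ such that:

- the active columns are linearly independent;
- $\max_m|x_m^T\theta|\le R+1$;
- $W(\theta)\le\bar s$;
- $g_j(\theta)\operatorname{sign}\theta_j>\lambda+b/2$ on the support.

On $\Omega$, a fit $\theta_n(t)$ with $|t|\le M$ belongs to $\mathcal G$ whenever it satisfies the second condition.

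**Lemma 4.** Let $\varphi\ge0$ be bounded, measurable and zero outside $\mathcal G$. For all $n$ and $|t|\le M$,
$$\mathbb E\varphi(\theta_n(t))\le e^4\,\mathbb E\varphi(\hat\theta)+2e^{1-L}\sup\varphi.$$

*Proof.* Fix a support $S$ with independent columns, and signs $\sigma$. On the corresponding orthant face, the map $\theta_S\mapsto(\sigma_jg_j^t(\theta))_{j\in S}$ is injective, with absolute Jacobian $\det H_{SS}$. The fit equals $\theta$ exactly when $\lambda_S$ is the image of $\theta_S$ and $\lambda_j\ge|g_j^t(\theta)|$ for $j\notin S$. So, with respect to Lebesgue measure on each face and unit mass at the origin, $\theta_n(t)$ has density
$$p_t(\theta)=\det H_{SS}\ \prod_{j\in S}\frac{\omega(\sigma_jg_j^t)\,\mathbf 1\{\sigma_jg_j^t>\lambda\}}b\ \exp\Big(-\sum_{j=1}^D\Lambda(|g_j^t|)\Big).$$

Fix $\theta\in\mathcal G$. For $|t|\le T$, all the indicators equal one. Let $W^t$ denote $W$ with $g^t$ in place of $g$, and set
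$$\ell(t)=\frac t{Nb}\sum_{j\in S}\sigma_jx_{nj}-W^t.$$
By (6), $\log p_t(\theta)-\ell(t)$ varies by at most $1$ over $[-T,T]$. Also $|\ell''|\le W^t/(Nb)^2\le2\bar s/(Nb)^2$. So (8) gives $|\ell'(t)-\ell'(0)|\le1/M$ on this interval.

Now let $|t|\le M$. If $|\ell'(0)|\le2/M$, then $\ell(t)\le\ell(0)+3$. Otherwise $\ell$ is monotone on $[-T,T]$ with $|\ell'|\ge1/M$, so $\ell(t)\le\max\{\ell(T),\ell(-T)\}-L$. In both cases,
$$p_t\le e^4p_0+e^{1-L}(p_T+p_{-T})\quad\text{on }\mathcal G.$$
Multiply by $\varphi$ and integrate, using that $p_T$ and $p_{-T}$ are probability densities. ∎

### B.4 Knots and leverages

**Lemma 5.** For measurable $\varphi\ge0$,
$$\mathbb E\sum_{\substack{|t|\le M\\ t\text{ a knot with index }j}}\varphi(\theta_n(t))\le\frac2{Nb}\int_{-M}^M\mathbb E\Big[\big(\mathbf 1\{j\notin S\}\,W_j\,|\tilde x_{nj}|\,\varphi\big)(\theta_n(t))\Big]dt.$$

*Proof.* Condition on the other weights. Let $\theta^{(j)}(t)$ be the fit with coordinate $j$ frozen at zero. It equals $\theta_n(t)$ whenever $\lambda_j\ge c_j(t)$. The area formula for the Lipschitz function $c_j$ shows that the conditional expectation of the sum is
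$$\int_{-M}^M\pi(c_j(t))\,|c_j'(t)|\,\varphi(\theta^{(j)}(t))\,dt.$$
Now use $\pi(c)\le b^{-1}\omega(c)\Pr[\lambda_j>c]$. On the event $\lambda_j>c_j(t)$, Lemma 1 gives $|c_j'(t)|\le|\tilde x_{nj}|/N$ for almost every $t$, and (8) gives $\omega(c_j(t))\le2W_j$. ∎

For $j\notin S$, let $J_{nj}=\tilde x_{nj}^2/\sum_mf_m''\tilde x_{mj}^2$, with $0/0=0$. By the Schur complement formula, adding $j$ to the support at a knot increases $h_n$ by $J_{nj}$.

**Lemma 6.** For $\theta\in\mathcal G$, $j\notin S$ and $\xi>0$:

1. $h_n\le M$, $\ \sum_nh_n\le M|S|$, $\ |h_{mn}|\le\sqrt{Mh_n}$ and $\sum_mh_{mn}^2\le Mh_n$.
2. $\sum_nJ_{nj}\le M$, $\ \sum_n|\tilde x_{nj}|\le N\sqrt M$ and $|\tilde x_{nj}|\le1+\sqrt{Nh_n}$.
3. $\sum_n(h_n-\xi)_+\le M|S|\operatorname{tr}A/(N\xi)$.

*Proof.* The matrix with entries $\sqrt{f_m''f_n''}\,h_{mn}$ is an orthogonal projection of rank $|S|$. Together with $f_m''\ge1/M$, this gives item 1.

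The vector $(\tilde x_{mj})_m$ is the residual of $X_j$ after regression on the active columns with weights $f_m''$. Hence $\sum_mf_m''\tilde x_{mj}^2\le N$ and $H_{jS}AH_{Sj}\le H_{jj}\le1$. Item 2 follows from Cauchy–Schwarz and $f_m''\ge1/M$.

For item 3, expand $A$ in its eigenvectors. The eigenvalues at most $N\xi/|S|$ together contribute at most $\xi$ to each $h_n$, because $\|x_{nS}\|_2^2\le|S|$. There are at most $|S|\operatorname{tr}A/(N\xi)$ other eigenvalues, and each contributes at most $M$ to $\sum_nh_n$. ∎

### B.5 Proof of Theorem 3

The complement of $\Omega$ contributes at most $N^{-7}$ to either bound, so we work on $\mathcal A\cap\Omega$. Let $I_n$ be the largest interval in $[-M,M]$ that contains $0$ and on which all fitted values of $\theta_n(t)$ lie in $[-R-1,R+1]$. On $I_n$, the path lies in $\mathcal G$. Write $h(t)=h_n(\theta_n(t))$ and
$$\Delta_n=\int_{I_n}|h(t)-h(0)|\,dt.$$

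**Step 1: one fold.** We claim that the $n$th term of $\mathrm{Err}$ is at most $C(\Delta_n+h(0)^2)$.

Suppose $I_n\ne[-M,M]$. Then some fitted value moves by at least $1$ within $I_n$. By Lemmas 1 and 6, $\int_{I_n}\sqrt{Mh}\,dt\ge1$, and so
$$\int_{I_n}h\,dt\ge1/(2M^2). \tag{9}$$
Since $\int_{I_n}h\,dt\le\Delta_n+2Mh(0)$, the quantity $\Delta_n+h(0)^2$ is bounded below by a positive constant. The claim follows in this case.

Suppose $I_n=[-M,M]$. Since $|f_n'|\le M$ along the path, the intermediate value theorem gives a solution $t^*\in I_n$ of the equation in (7). Thus
$$x_n^T\hat\theta_{\setminus n}-z_n=\int_0^{t^*}h\,dt,\qquad|t^*-f_n'(z_n)|\le\int_{I_n}h\,dt.$$
The error of $z_n^{\rm IJ}$ is therefore at most $\Delta_n+h(0)(\Delta_n+2Mh(0))$, and $h(0)\le M$. If $h(0)\le1/2$, then $|z_n^{\rm NS}-z_n^{\rm IJ}|\le2Mh(0)^2$. If $h(0)>1/2$, the claim is trivial.

**Step 2: averaging over folds.** Let $\xi=(B^2/N)^{1/3}$. Define four functions on $\mathcal G$, extended by zero:
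$$\varphi_n^1=(h_n-\xi)_+,\quad\varphi_n^2=h_n,\quad\varphi_n^3=\sum_{j\notin S}W_jJ_{nj},\quad\varphi_n^4=\sum_{j\notin S}W_j|\tilde x_{nj}|.$$
Let $\Phi_k=\sup_{|t|\le M}\frac1N\sum_n\mathbb E\varphi_n^k(\theta_n(t))$.

By (8), $\bar s\le N^2$, so each function is at most $CN^3$. Lemma 4 therefore lets us replace every $\theta_n(t)$ by $\hat\theta$, at the cost of a constant factor and an additive $CN^{-7}$. At $\hat\theta$, we sum over $n$ by Lemma 6 and take expectations by Lemma 3. Here $\mathbb E|\hat S|\le s+1$, because $|\hat S|\le N$. For $\varphi^1$, we use the bound $\varphi^1_n\le M$ on the event $\Omega^c\cup\{|\hat S|>s\}$. The result is
$$\Phi_1\le\frac{CsB}{N^2\xi b}+\frac C{N^3},\qquad\Phi_2+\Phi_3\le\frac{Cs}N,\qquad\Phi_4\le Cs. \tag{10}$$

**Step 3: variation of the leverage.** Let $V_n$ be the total variation of $\min\{h,\xi\}$ on $I_n$. Then
$$\Delta_n+h(0)^2\le C\Big(V_n+\int_{I_n}(h-\xi)_+\,dt+(h(0)-\xi)_++\sqrt\xi\,h(0)\Big). \tag{11}$$

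Between knots, $h'=-\sum_mf_m'''h_{mn}^3$, so Lemma 6 gives $|h'|\le Ch^{3/2}$. The continuous part of $V_n$ is thus at most $C\sqrt\xi\int_{I_n}h\,dt$.

At a knot with index $j$, let $S$ be the support at the knot itself. The support on either side is $S$ or $S\cup\{j\}$. So the knot adds at most $2J_{nj}\mathbf 1\{h_n<\xi\}$ to $V_n$. Apply Lemma 5 to this function, restricted to $\mathcal G$, and sum over $j$. Where $h_n<\xi$, we have $|\tilde x_{nj}|\le1+\sqrt{N\xi}\le2\sqrt{N\xi}$. Therefore
$$\frac1N\sum_n\mathbb E[\mathbf 1_{\mathcal A\cap\Omega}V_n]\le C\sqrt\xi\,\Phi_2+\frac{C\sqrt{N\xi}}{Nb}\,\Phi_3.$$

Combining this with Step 1, (10) and (11),
$$\mathbb E[\mathbf 1_{\mathcal A}\mathrm{Err}]\le\frac{Cs}N\left(\sqrt\xi+\frac{\sqrt{N\xi}}{Nb}+\frac B{N\xi b}\right)+\frac C{N^3}.$$
Since $\sqrt\xi=(B/\sqrt N)^{1/3}$ and $\sqrt{N\xi}=B/\xi=(BN)^{1/3}$, this proves (4).

**Step 4: the support.** If $I_n=[-M,M]$ and it contains no knot, then $\hat\theta_{\setminus n}$ has the signs of $\hat\theta$. Averaged over $n$, the expected number of knots in $I_n$ is at most $C\Phi_4/(Nb)$, by Lemma 5. By (9) and Markov's inequality, the averaged probability that $I_n\ne[-M,M]$ is at most $C\Phi_2$. Now (10) and $b\le1$ give (5). ∎

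### B.6 Proof of Theorem 4

When all weights lie in $[\lambda,\lambda_+]$, tilted fits have $\ell_1$ norm at most $4B$. The equation in (7) therefore has a solution in $[-M,M]$, and there is a leave-one-out fit of norm at most $4B$.

**(a)** For such weights, compare the full and leave-one-out fits. Monotonicity of the subdifferential and $f_m''\le1$ give
$$\sum_{m\ne n}\big(f_m'(z_m)-f_m'(x_m^T\hat\theta_{\setminus n})\big)^2\le|f_n'(z_n)|\,|z_n-x_n^T\hat\theta_{\setminus n}|\le8MB.$$
So the loss gradients of the two problems, each at its own fit, differ by at most $\delta=4\sqrt{MB/N}$ in sup norm.

Let $c_j=c_j(0)$, and let $c_j^{\setminus n}$ be the corresponding threshold without point $n$. Applying the last bound with $\lambda_j$ replaced by $\lambda_+$ shows that $\min\{c_j,\lambda_+\}$ and $\min\{c_j^{\setminus n},\lambda_+\}$ differ by at most $\delta$, for every $n$. Hence, on $\Omega$, coordinate $j$ can change status in some fold only if $\lambda_j$ is within $\delta$ of $\min\{c_j,\lambda_+\}$.

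We may assume $\delta\le b$, since otherwise the claim is trivial. From $\pi\le b^{-1}\min\{1,\omega\}$ we get, for any $c$,
$$\Pr[|\lambda_j-c|\le\delta]\le\frac{C\delta}b\big(\Pr[\lambda_j<c]+e^{-L}\big).$$
Condition on the other weights and sum over $j$. The total is at most $C(\delta/b)(\mathbb E|\hat S|+1)$.

**(b)** On $\Omega$, the speed of the path in $\ell_1$ is $\|Ax_{nS}\|_1/N\le\bar s\operatorname{tr}A/N$. Integrate over $[-M,M]$ and apply Lemma 3. ∎

### B.7 Proof of Theorem 5

**The dataset.** Put $\bar\lambda=\lambda+bL=3bL$ and $\alpha=C_1bL$, where $C_1$ is a large absolute constant. Let $K=4^k$ be the largest power of $4$ with $K(\alpha+2\bar\lambda)\le1/8$. Then $K\asymp1/(bL)$, $K/N\le C/L$, and $4K$ divides $N$. Set $\delta=\sqrt K/(2N)$. We have $\delta^2/b^2\asymp1/(N^2b^3L)$, which is as large as we wish when $c$ is small.

Let $H_4$ be the Sylvester Hadamard matrix of order $4$, and put
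$$U=(\tfrac12\mathbf 1\mathbf 1^T-I_4)^{\otimes k},\qquad V=(\tfrac12H_4)^{\otimes k}.$$
The matrices $U$, $V$ and $VU$ are orthogonal, with entries $\pm K^{-1/2}$. Also $U=U^T$ and $U\mathbf 1=\mathbf 1$.

Form the design by repeating each row of
$$\sqrt K\begin{pmatrix}U&0\\V&VU\end{pmatrix}$$
exactly $N/(2K)$ times and padding with zero columns. We ignore the padding below and take $s=2K$. The Hessian is $\begin{pmatrix}I&U/2\\U/2&I/2\end{pmatrix}$.

Let $\theta^*=(\alpha\mathbf 1,2\bar\lambda\mathbf 1)$ and $y_n=x_n^T\theta^*+\varepsilon_n$, where $\varepsilon_n$ equals $+1$ and $-1$ equally often among the copies of each row. Then $\theta^*$ minimizes $F$, and $\|\theta^*\|_1\le1/8$. It follows that $B=1$, and that $\|\hat\theta\|_1\le1/4$ on $\Omega$.

**The path.** Split the weights into two blocks $\lambda^{(1)},\lambda^{(2)}\in\mathbb R^K$. Set $q=\bar\lambda\mathbf 1+U(\lambda^{(1)}-\bar\lambda\mathbf 1)/2$. Let point $n$ be a copy of row $j\le K$. The optimality conditions give $\theta_n(t)=(u(t),v(t))$, with
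$$v_i(t)=4\operatorname{soft}\big(q_i-t\delta\mathbf 1\{i=j\},\,\lambda_i^{(2)}\big),$$
$$u(t)=\alpha\mathbf 1-(\lambda^{(1)}-\bar\lambda\mathbf 1)-\tfrac12Uv(t)+\frac{t\sqrt K}NUe_j,$$
provided that $u(t)>0$. Here $\operatorname{soft}(a,\tau)=\operatorname{sign}(a)(|a|-\tau)_+$.

We check the proviso. Each weight has a log-concave density and satisfies $\mathbb E(\lambda_i-\bar\lambda)^2\le Cb^2$. Since $U\mathbf 1=\mathbf 1$, the $q_i$ are identically distributed, with $\mathbb E(q_i-\bar\lambda)^2\le Cb^2$. So the $v_i(0)$ share a mean of size $O(b)$, and $\mathbb Eu_i(0)=\alpha+O(b)$.

A product of log-concave laws on $\mathbb R$ with variances $O(b^2)$ satisfies a Poincaré inequality with constant $O(b^2)$ (Bobkov, 1999). Consequently, a 1-Lipschitz function deviates from its mean by more than $r$ with probability at most $Ce^{-r/(Cb)}$ (Ledoux, 2001, Chapter 3). Each $u_i(0)$ is a $C$-Lipschitz function of the weights. For $C_1$ large, all $u_i(0)\ge\alpha/2$ with probability at least $1-1/N$. A tilt $|t|\le2$ moves each $u_i$ by at most $4/N<\alpha/2$, so the proviso holds.

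On this event, for $|t|\le2$,
$$x_n^T\theta_n(t)-z_n=\frac{tK}N-\frac{\sqrt K}2\big(v_j(t)-v_j(0)\big), \tag{12}$$
and this quantity is at most $4K/N$ in absolute value.

**The error.** Suppose also that $\Omega$ holds and $\varepsilon_n=1$. Then the equation in (7) has a solution $t^*\in[-3/2,-1/2]$, and $|t^*-f_n'(z_n)|\le4K/N$.

For a suitable absolute constant $C_2$, we have $|q_j-\bar\lambda|\le C_2b$ with probability at least $1/2$. Independently, $\lambda_j^{(2)}-\bar\lambda$ lies in $(C_2b,(C_2+1)b)$ with probability bounded below. When both occur and $c$ is small, $q_j>0$ and $0<\lambda_j^{(2)}-q_j\le\delta/4$. Then $v_j$ vanishes near $t=0$, while $v_j(t^*)\ge\delta$.

By (12), $h_n=K/N$, and both approximations miss the held-out prediction by at least
$$\frac{\sqrt K\delta}2-C\Big(\frac KN\Big)^2\ge\frac K{8N}$$
for large $N$. This happens with probability bounded below for each of a quarter of the points, and $\Omega\subseteq\mathcal A$. The theorem follows after decreasing $c$. ∎
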